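# Sharp bounds for the spiked eigenvalues of large-dimensional Fisher matrices with arbitrarily paired samples, and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral theory of large Fisher matrices assumes that the two samples are independent. We ask how large the eigenvalues can be when observations come in pairs and nothing is known about the dependence within a pair. Under a weak fourth-moment condition on each sample, we find the sharp first-order upper bound for a spike of any size. When the two covariance matrices are equal, the bound is the usual edge of the Wachter law, so no pairing creates a spurious outlier. The edge is attained exactly when paired observations are asymptotically orthogonal. Pairing can inflate a true spike, and it can lower the spike size needed to cross the edge, down to an explicit value greater than one. For fully paired samples, jointly Gaussian dependence cannot lower this threshold. We apply the results to Roy's largest root test and to signal detection.

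*MSC2020 subject classifications:* Primary 60B20; secondary 62H15.

*Keywords:* Fisher matrix, paired samples, spiked model, Roy's largest root test, barrier method.

## 1. Introduction

Covariance matrices are often compared on paired data, such as measurements before and after a treatment, or simultaneous records from two sensor arrays. Let $\Sigma_1,\Sigma_2$ be the covariance matrices of two $p$-dimensional populations, and let $S_1,S_2$ be the sample covariance matrices, based on $n_1$ and $n_2$ observations. In the two-sample spiked model, $\Sigma_1-\Sigma_2$ has low rank, and inference uses the extreme eigenvalues of the Fisher matrix $F=S_1S_2^{-1}$. An eigenvalue beyond the null edge is read as evidence of a spike. We ask whether dependence within pairs can produce such an eigenvalue on its own, and by how much it can exaggerate a real spike.

For independent samples the theory is well developed. The null spectral distribution is due to Wachter [19], and the Tracy–Widom law for the largest root to Johnstone [10] and Han, Pan and Zhang [8]. The phase transition for spikes was studied in [14, 20], and the likelihood ratio below it in [11]. Jiang, Hou, Bai and Li [9] obtained an invariance principle and a central limit theorem for spiked eigenvalues under a tail condition weaker than a finite fourth moment. Their principle lets the distribution within each sample vary, but keeps the samples independent.

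For paired samples, Pitman [15] and Morgan [13] solved the Gaussian problem with $p=1$, and Roy and Potthoff [16] considered Gaussian vectors of fixed dimension. We know of no corresponding result on the extreme eigenvalues of large Fisher matrices.

In this paper we keep the moment assumptions of [9] on each sample and allow every pair to have an arbitrary joint law. We prove the following.

- (a) A population spike $\alpha$ gives a sample eigenvalue of at most $\Psi(\alpha)+o_P(1)$. The function $\Psi$ is explicit and cannot be improved.
- (b) $\Psi$ equals the null edge on an interval $[1,\alpha_\sharp]$ with $\alpha_\sharp>1$. Thus independence is a least favourable pairing under the null hypothesis. We characterize all least favourable pairings.
- (c) The value $\alpha_\sharp$ is strictly below the classical threshold. For fully paired samples, however, no jointly Gaussian pairing pushes a subcritical spike past the null edge.

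All these statements concern first-order limits.

The main difficulty, compared with existing work, is that bilinear forms in the two members of a pair need not concentrate. The Gaussian bounds of [3] therefore do not apply. The universality theorems of [5] need summands of small norm, and by (c) second moments do not determine the answer here. We prove instead a one-sided matrix inequality, which is a counterpart for sums of rank-two matrices of Lehner's variational formula [12]. Its proof develops the barrier method of Batson, Spielman and Srivastava [4], which was applied to random matrices in [18] and [6]. Our barrier is a matrix, found by a fixed point argument. Powers of the resolvent were used as potentials in [1].

Section 2 describes the model and states the matrix inequality. Section 3 gives the bounds for the eigenvalues. Sections 4 and 5 contain applications and numerical values. The technical proofs are in Section 6.

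## 2. Comparison principle for paired Fisher matrices

### 2.1. The model and the classical phase transition

Let $X=(x_1,\dots,x_{n_1})$ and $Y=(y_1,\dots,y_{n_2})$ be real random matrices with $p$ rows. Let $\Sigma_1,\Sigma_2$ be deterministic and positive definite, and set
$$S_1=n_1^{-1}\Sigma_1^{1/2}XX^\top\Sigma_1^{1/2},\qquad S_2=n_2^{-1}\Sigma_2^{1/2}YY^\top\Sigma_2^{1/2}.$$
Write $l_1\ge\dots\ge l_p$ for the eigenvalues of $F$, and $\beta_1\ge\dots\ge\beta_p$ for those of $\Sigma_1\Sigma_2^{-1}$.

**Assumption 1.** The entries $x_{ij}$ of $X$ are i.i.d. with mean 0 and variance 1. Their law does not depend on $p$, and $t^4P(|x_{11}|>t)\to0$ as $t\to\infty$. The same holds for $Y$, possibly with another law.

**Assumption 2.** For some $m\le\min(n_1,n_2)$, the pairs $(x_j,y_j)$ with $j\le m$ and the remaining single columns of $X$ and $Y$ are mutually independent. We call these $n=n_1+n_2-m$ objects *units*. The joint law of a pair is arbitrary and may depend on $j$ and $p$.

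**Assumption 3.** As $p\to\infty$, we have $p/n_1\to c_1\in(0,\infty)$, $p/n_2\to c_2\in(0,1)$ and $m/n_2\to\varrho\in(0,1]$.

**Assumption 4.** $\operatorname{rank}(\Sigma_1-\Sigma_2)=o(p)$.

Put $h=(c_1+c_2-c_1c_2)^{1/2}$ and
$$\psi(\omega)=\frac{\omega(\omega-1+c_1)}{(1-c_2)\omega-1},\qquad \alpha_*=\frac{1+h}{1-c_2},\qquad \psi_0=\psi(\alpha_*)=\frac{(1+h)^2}{(1-c_2)^2}.$$
On $(1/(1-c_2),\infty)$, the function $\psi$ decreases until $\alpha_*$ and increases afterwards.

Let $T=\Sigma_2^{-1/2}\Sigma_1^{1/2}$, and for $z\ge0$ let
$$M(z)=\frac{z}{n_2}YY^\top-\frac1{n_1}TXX^\top T^\top .$$
Then $l_1<z$ if and only if $M(z)\succ0$. We use the following known facts.

**Proposition 2.1.** *Suppose that $X$ and $Y$ are independent, with i.i.d. standardized entries of finite fourth moment, and that $p/n_i\to c_i$ as above. Let $\Sigma_2=I$ and $\Sigma_1=\operatorname{diag}(\alpha,1,\dots,1)$ with $\alpha\ge1$. The following limits hold in probability.*

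*(a) [2, 19, 20] We have $l_1\to\psi(\max\{\alpha,\alpha_*\})$ and $\lambda_{\min}(S_2)\to(1-\sqrt{c_2})^2$. The spectral distribution of $F$ converges to a law whose support has right endpoint $\psi_0$.*

*(b) [17] The spectral distribution of $M(z)$ converges to a law $\mu_z$, depending only on $z,c_1,c_2$, whose Stieltjes transform $s=s(w)$ satisfies*
$$1+ws=\frac{zs}{1+zc_2s}-\frac{s}{1-c_1s}.\tag{1}$$

In the rest of this section, $T$ may be any $p\times p$ matrix with
$$\|T\|\le C,\qquad \operatorname{rank}(TT^\top-I)=o(p).\tag{2}$$

We truncate all entries at $\sqrt p$, then centre and rescale them. This preserves Assumption 2. With probability tending to one, the truncation changes no entry. The subtracted means are $o(p^{-3/2})$ and the Frobenius norms of $X,Y$ are $O_P(p)$, so centring changes $M(z)$ by $o_P(1)$ in norm. Rescaling multiplies each of its two terms by $1+o(1)$, which is absorbed by an arbitrarily small change of $z$. We may therefore assume that the absolute moments $\nu_q$ of the entries satisfy
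$$\nu_3=O(1),\qquad \nu_4=O(\log p),\qquad \nu_q=o(p^{q/2-2})\quad(q>4).\tag{3}$$

### 2.2. Comparison theorem

To a unit $(x,y)$ we attach the $p\times2$ matrix
$$Z=\big(Tx/\sqrt{n_1},\ \sqrt{z/n_2}\,y\big),$$
with a zero column if one member is absent. With $J=\operatorname{diag}(-1,1)$, we have $M(z)=\sum_{j=1}^nZ_jJZ_j^\top$.

For a $2\times2$ matrix $\Gamma\succeq0$ with $\Gamma_{11}<1$,
$$(J+\Gamma)^{-1}=\frac1\Delta\begin{pmatrix}-1-\Gamma_{22}&\Gamma_{12}\\ \Gamma_{12}&1-\Gamma_{11}\end{pmatrix},\qquad \Delta=(1-\Gamma_{11})(1+\Gamma_{22})+\Gamma_{12}^2.\tag{4}$$
This inverse is decreasing in $\Gamma$ for the semidefinite order, as one sees by differentiating along a segment.

Fix $\delta>0$. On $\{\Gamma\succeq0:\Gamma_{11}\le1-\delta\}$ the inverse is bounded and Lipschitz. Let $A(\Gamma)$ be a bounded, continuous, symmetric extension of it from this set to all $\Gamma\succeq0$. For a deterministic $p\times p$ matrix $G\succeq0$, define
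$$R_j(G)=E\big[Z_jA(Z_j^\top GZ_j)Z_j^\top\big],\qquad R(G)=\sum_{j=1}^nR_j(G).$$

Rosenthal's inequality gives $E|Z_j^\top v|^3\le Cp^{-3/2}$ for unit vectors $v$. By Hölder's inequality, every uniformly bounded random $2\times2$ matrix $U$ therefore satisfies
$$\|E[Z_jUZ_j^\top]\|\le Cp^{-1}(E\|U\|)^{1/3}.\tag{5}$$
In particular, events of probability $o(1)$ contribute $o(1)$ to $R(G)$.

**Theorem 2.1 (Comparison theorem).** *Suppose that Assumptions 1–3 and (2) hold. Let $G\succ0$ be deterministic, with $\|G\|\le L$ for a fixed $L$ and $n_1^{-1}\operatorname{tr}(T^\top GT)\le1-3\delta$. Then, for every $\varepsilon>0$,*
$$P\big(M(z)\succeq R(G)-G^{-1}-\varepsilon I\big)\to1 .$$

The proof is given in Section 6.1. A good choice of $G$ depends on the unknown pairing, and the next corollary supplies one. Let $\mathcal B_L=\{B:0\preceq B\preceq LI,\ \operatorname{tr}B=p\}$.

**Corollary 2.1.** *Let $\tau(B)$ be a continuous function with values in $(0,\bar\tau]$, where $c_1\bar\tau<1-3\delta$. Suppose there is $\varepsilon>0$ such that, for every fixed $L$ and all large $p$,*
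$$R(\tau(B)B)\succeq\varepsilon I\qquad\text{for all }B\in\mathcal B_L.\tag{6}$$
*Then, for some fixed $L$ and all large $p$, there is $B\in\mathcal B_L$ such that $G=\tau(B)B$ satisfies*
$$R(G)=\kappa G^{-1},\qquad \kappa=p^{-1}\operatorname{tr}\{GR(G)\}.$$
*If $\liminf\kappa>1$, then $P(M(z)\succeq\varepsilon'I)\to1$ for some $\varepsilon'>0$.*

*Proof.* Since $A$ is bounded, $R(G)\preceq C_0I$ for all $G\succeq0$. Take $L=C_0/\varepsilon$. The map $B\mapsto pR^{-1}/\operatorname{tr}R^{-1}$, where $R=R(\tau(B)B)$, is continuous and sends the compact convex set $\mathcal B_L$ into itself. By Brouwer's theorem it has a fixed point, which gives $G$. We have $R(G)-G^{-1}=(1-1/\kappa)R(G)$, and $n_1^{-1}\operatorname{tr}(T^\top GT)\le c_1\bar\tau+o(1)$ by (2). Now apply Theorem 2.1. ∎

## 3. Sharp bounds for paired spiked Fisher matrices

For $\alpha\ge1$ and $\omega>1$, put
$$a_1=\frac{c_1}{\omega-1},\qquad a_2=\frac{c_2\omega}{\omega-1},\qquad f_\alpha(\omega)=\omega\left\{1-\varrho+\varrho\,\frac{(1-\sqrt\alpha\,a_1)_+^2}{1+a_1a_2}\right\}.\tag{7}$$
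The function $f_\alpha$ is continuous, strictly increasing where it is positive, and runs from $1-\varrho$ to infinity. Also $f_\alpha(\omega)<\omega$. Hence $f_\alpha(\omega)=\alpha$ has a unique root $\omega_\alpha$, and $\omega_\alpha>\alpha$. Define
$$\Psi(\alpha)=\psi(\max\{\omega_\alpha,\alpha_*\}).$$
For fully paired samples, that is $n_1=n_2=m$ and $c_1=c_2=c$, the number $\omega_\alpha$ is the larger root of
$$(\omega-1)(\omega-\alpha)=2c\sqrt\alpha\,\omega.\tag{8}$$

The main theorem says that, at worst, a spike $\alpha$ in paired samples looks like a spike $\omega_\alpha$ in independent samples.

**Theorem 3.1.** *Let $\alpha\ge1$ and $\varepsilon>0$.*

*(a) Suppose that Assumptions 1–4 hold and that $\beta_k\le\alpha$, where $k$ may depend on $p$. Then*
$$P\big(l_k\le\Psi(\alpha)+\varepsilon\big)\to1.$$

*(b) Let the dimensions satisfy Assumption 3, and let $\Sigma_2=I$, $\Sigma_1=\operatorname{diag}(\alpha,1,\dots,1)$. There are a bounded entry law and a pairing, satisfying Assumptions 1 and 2, for which*
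$$\liminf P\big(l_1>\Psi(\alpha)-\varepsilon\big)\ge1-\varepsilon.$$

*Proof.* Part (b) is proved in Section 6.2.

For (a), let $\Pi$ be the spectral projection of $TT^\top$ for $(\alpha,\infty)$. Its rank is at most $k-1$ and is $o(p)$. Replacing $T$ by $(I-\Pi)T$ does not change the quadratic form of $M(z)$ on $\ker\Pi$. By the Courant–Fischer theorem, we may thus assume (2) and $TT^\top\preceq\alpha I$, and take $k=1$.

Fix $\omega>\max\{\omega_\alpha,\alpha_*\}$ and $z\ge\psi(\omega)$, and set
$$\tau=\frac1{\omega-1+c_1},\quad g_1=c_1\tau,\quad g_2=zc_2\tau,\quad a_1=\frac{g_1}{1-g_1},\quad a_2=\frac{g_2}{1+g_2}.\tag{9}$$
When $z=\psi(\omega)$, these $a_1,a_2$ agree with (7). Choose $3\delta<1-g_1$.

Let $G=\tau B$ with $B\in\mathcal B_L$, and let $\Gamma=Z_j^\top GZ_j$. By (2) and Lemma 6.1 below, $\Gamma_{11}\to g_1$ and $\Gamma_{22}\to g_2$ in probability, uniformly in $j$ and $B$. The exception is an absent member, whose entry is zero. About $\Gamma_{12}$ we know only that $\Gamma\succeq0$.

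*The trace.* Put $\phi=\Gamma_{22}/(1+\Gamma_{22})-\Gamma_{11}/(1-\Gamma_{11})$, which is less than 1. Formula (4) gives
$$\operatorname{tr}\{\Gamma(J+\Gamma)^{-1}\}=\phi+\frac{\Gamma_{12}^2}{\Delta}(2-\phi)\ \ge\ \phi .\tag{10}$$
So dependence within a pair can only increase this trace. The variables $\operatorname{tr}\Gamma$ are bounded in $L^{3/2}$. Taking expectations and summing over the units, we get
$$p^{-1}\operatorname{tr}\{GR(G)\}\ge\frac{a_2}{c_2}-\frac{a_1}{c_1}-o(1).\tag{11}$$
The main term equals 1 at $z=\psi(\omega)$ and exceeds 1 for larger $z$.

*The smallest eigenvalue.* For $0<t<1/a_1$ we have
$$\Gamma\preceq\operatorname{diag}\big((1+t)\Gamma_{11},\,(1+1/t)\Gamma_{22}\big),\qquad (1+t)g_1<1.$$
By the monotonicity of (4), by (5), and since $TT^\top\preceq\alpha I$, every pair satisfies
$$p\tau R_j(G)\succeq\Big\{\frac{ta_2}{t+a_2}-\frac{\alpha a_1}{1-ta_1}-o(1)\Big\}I.$$
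If $\sqrt\alpha\,a_1<1$, take $t=a_2(1-\sqrt\alpha\,a_1)/\{a_1(a_2+\sqrt\alpha)\}$. Otherwise let $t\downarrow0$. In both cases the main term becomes
$$-\alpha a_1+\frac{a_2(1-\sqrt\alpha\,a_1)_+^2}{1+a_1a_2}.$$
For a single column of $X$ the corresponding bound is $-\alpha a_1$, and for a single column of $Y$ it is $a_2$. Summing gives
$$\tau R(G)\succeq\left[\frac{a_2}{c_2}\Big\{1-\varrho+\varrho\frac{(1-\sqrt\alpha\,a_1)_+^2}{1+a_1a_2}\Big\}-\frac{\alpha a_1}{c_1}-o(1)\right]I.\tag{12}$$
At $z=\psi(\omega)$ the main term is $\{f_\alpha(\omega)-\alpha\}/(\omega-1)$, which is positive and does not depend on $L$.

For $z$ slightly larger than $\psi(\omega)$, (12) gives (6), and (11) gives $\liminf\kappa>1$. Corollary 2.1 yields $P(M(z)\succeq\varepsilon'I)\to1$. Finally, let $\omega\downarrow\max\{\omega_\alpha,\alpha_*\}$. ∎

Since $\omega_1>1$, it remains to see whether the bound allows an outlier when there is no spike. It does not.

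**Corollary 3.1.** *The equation $f_\alpha(\alpha_*)=\alpha$ has a unique root $\alpha_\sharp$ in $[1,\infty)$, and $1<\alpha_\sharp<\alpha_*$. We have $\Psi(\alpha)=\psi_0$ if and only if $\alpha\le\alpha_\sharp$. In particular, if Assumptions 1–3 hold and $\Sigma_1=\Sigma_2$, then*
$$l_1\le\frac{(1+h)^2}{(1-c_2)^2}+o_P(1).$$
*If also $c_1<1$, then $l_p\ge(1-h)^2/(1-c_2)^2-o_P(1)$.*

*Proof.* The function $\alpha\mapsto f_\alpha(\alpha_*)-\alpha$ is strictly decreasing, and it is negative at $\alpha_*$. We show that it is positive at 1.

Put $N_1=1/c_1$, $N_2=1/c_2$ and $N_0=\varrho/c_2\le\min(N_1,N_2)$. At $\omega=\alpha_*$ we have $a_2<1$ and
$$N_2a_2-N_1a_1=1,\qquad N_1a_1^2+N_2a_2^2=1.$$
The first identity gives
$$\frac{f_1(\alpha_*)-1}{\alpha_*-1}=1-N_0a_2\Big\{1-\frac{(1-a_1)_+^2}{1+a_1a_2}\Big\}.$$
If $a_1\ge1$, this is positive because $N_0a_2<N_1a_1^2<1$. If $a_1<1$, the two identities show that it equals
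$$\frac{(N_1-N_0)a_1^2(1-a_2)+(N_2-N_0)a_2^2(1+a_1)+N_0(a_2-a_1)^2}{1+a_1a_2}.$$
All three terms are nonnegative. If the first two vanish, then $c_1=c_2$, so $a_2=\alpha_*a_1$ and the third is positive.

The bound for $l_p$ follows by exchanging the samples and using $1-h^2=(1-c_1)(1-c_2)$. ∎

**Remark 3.1.** Independence between units cannot be dropped. Two Gaussian arrays can be coupled so that the top eigenvector of $XX^\top$ is the bottom eigenvector of $YY^\top$. Under $\Sigma_1=\Sigma_2$ this gives $l_1\to(1+\sqrt{c_1})^2/(1-\sqrt{c_2})^2>\psi_0$.

The next theorem identifies the least favourable pairings. It is proved in Section 6.3.

**Theorem 3.2.** *Suppose that Assumptions 1–3 hold and $\Sigma_1=\Sigma_2$. Put*
$$d_p=\frac1p\sum_{j\le m}E\min\big\{1,(x_j^\top y_j/p)^2\big\}.$$
*Then $l_1\to\psi_0$ in probability if and only if $d_p\to0$. If $\liminf d_p>0$, then $P(l_1\le\psi_0-\varepsilon)\to1$ for some $\varepsilon>0$.*

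Call a pairing *concentrated* if the pairs are identically distributed and
$$p^{-1}\{x_1^\top By_1-E(x_1^\top By_1)\}\to0$$
in probability for every deterministic sequence $B$ of bounded norm. Examples are jointly Gaussian pairs with any cross-covariance matrix, and arrays in which the pairs of entries $(x_{ij},y_{ij})$ are i.i.d.

**Theorem 3.3.** *Suppose that Assumptions 1–4 hold, that $n_1=n_2=m$, and that the pairing is concentrated. If $\beta_1\le\alpha_*$, then $l_1\le\psi_0+o_P(1)$.*

*Proof.* Fix $z>\psi_0$ and let $g_*=c/(\alpha_*-1+c)$. We apply Corollary 2.1 with
$$r=r(B)=\min\{1,|E(x_1^\top T^\top By_1)|/p\},\qquad \tau(B)=\frac{g_*}{c(1+r)}.$$
Uniformly in $B\in\mathcal B_L$, the matrix $G=\tau(B)B$ satisfies $Z_j^\top GZ_j=\Gamma+o_P(1)$, where
$$\Gamma=\frac{g_*}{1+r}\begin{pmatrix}1&\pm r\sqrt z\\ \pm r\sqrt z&z\end{pmatrix}\preceq g_*\operatorname{diag}(1,z).$$
Hence
$$R(G)\succeq\Big\{\frac z{1+zg_*}-\frac{\alpha_*}{1-g_*}-o(1)\Big\}I.$$
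The main term vanishes at $z=\psi_0$ and increases with $z$. This proves (6).

Put $g_\pm=g_*(1\pm r)/(1+r)$. Formula (4) gives
$$\Delta\,[\operatorname{tr}\{\Gamma A(\Gamma)\}-c]=Q(z):=(1-c)(z-1)\frac{g_++g_-}2-(2-c)zg_+g_--c.$$
With $g=c/(\omega-1+c)$, the equation $\psi(\omega)=z$ reads $(1-c)(z-1)g-(2-c)zg^2-c=0$. At $z=\psi_0$ it has the double root $g_*$. Therefore
$$Q(\psi_0)=-(2-c)\psi_0(g_+-g_*)(g_--g_*)=0,$$
because $g_+=g_*$. Since $Q$ is affine and $Q(0)\le-c$, we get $Q(z)\ge c(z/\psi_0-1)>0$. Also $0<\Delta\le1+z$ and $\kappa=c^{-1}\operatorname{tr}\{\Gamma A(\Gamma)\}+o(1)$. Thus $\liminf\kappa>1$. ∎

**Remark 3.2.** Take fully paired samples and $\alpha_\sharp<\alpha\le\alpha_*$. The pairing of Theorem 3.1(b), whose pairs are identically distributed, has an eigenvalue beyond $\psi_0$. By Theorem 3.3, the Gaussian pairing with the same joint covariance matrix has none. So for paired samples, second moments do not determine even the first-order behaviour of $l_1$.

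## 4. Applications

### 4.1. Roy's largest root test

Consider the hypothesis $\Sigma_1=\Sigma_2$. By Corollary 3.1, the test that rejects when $l_1>\psi_0+\varepsilon$ has size tending to zero. This holds uniformly over pairings, because the pairing may change with $p$. The law of large numbers in the direction of the top spike gives $l_1\ge\beta_1(1-o_P(1))$. So the test is consistent under every pairing when $\liminf\beta_1>\psi_0+\varepsilon$.

We do not claim that the Tracy–Widom critical value is valid for every pairing. In the simplest Gaussian case, the Pitman–Morgan pivot extends exactly to all dimensions.

**Proposition 4.1.** *Let $n_1=n_2\ge p$ and $\Sigma_1=\Sigma_2$. Suppose that the $(x_{ij},y_{ij})$ are i.i.d. standard bivariate normal with correlation $\rho\in(-1,1)$. Then, for each $k$, the law of $(l_k-1)/\sqrt{(1-\rho^2)l_k}$ does not depend on $\rho$.*

*Proof.* Fix $z>0$. In independent standard normal coordinates, the quadratic form $x^2-zy^2$ has trace $1-z$ and determinant $-z(1-\rho^2)$. Its eigenvalues are therefore $a$ and $-a\zeta$, where $a,\zeta>0$ and
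$$\frac{\zeta-1}{\sqrt\zeta}=\frac{z-1}{\sqrt{(1-\rho^2)z}}.$$
Applying the same change of coordinates to every entry gives
$$XX^\top-zYY^\top=a(X'X'^\top-\zeta Y'Y'^\top),$$
with $X',Y'$ independent standard Gaussian matrices. Counting positive eigenvalues yields $P_\rho(l_k>z)=P_0(l_k>\zeta)$. ∎

Since $\zeta\ge z$ for $z\ge1$, in this model any critical value above 1 computed for independent samples is conservative at every sample size.

### 4.2. Signal detection

Suppose a Gaussian signal-plus-noise record is compared with a Gaussian noise-only record taken at the same instants. Different instants are independent, but the two records may interact in an unknown way. By Theorem 3.1, with probability tending to one,
$$\#\{k:l_k>\psi_0+\varepsilon\}\le\#\{k:\beta_k>\alpha_\sharp\}.$$
So counting outliers does not overestimate the number of signals.

Their strength can be overestimated. For fully paired records and $l_1>\psi_0+\varepsilon$, the usual estimate of $\beta_1$ is the root $\hat\omega>\alpha_*$ of $\psi(\hat\omega)=l_1$. Inverting (8) gives
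$$\hat\alpha=\big(\sqrt{\hat\omega+u^2}-u\big)^2,\qquad u=\frac{c\hat\omega}{\hat\omega-1}.$$
For bounded spikes, $\hat\alpha$ is an asymptotic lower bound for $\beta_1$ under every pairing.

## 5. Numerical illustration

The table evaluates the formulas of Section 3 for fully paired samples. The last two columns compare the limit for a spike $\alpha=9$ under independence with the worst case under pairing.

| $c$ | $\alpha_\sharp$ | $\alpha_*$ | $\psi_0$ | $\psi(9)$ | $\Psi(9)$ |
|---|---|---|---|---|---|
| 0.20 | 1.144 | 2 | 4 | 11.90 | 13.55 |
| 0.40 | 1.520 | 3 | 9 | 17.18 | 21.45 |
| 0.72 | 3.748 | 7 | 49 | 51.63 | 64.71 |

The null results can be checked on a solvable example. Let $X$ be Gaussian, and obtain $Y$ by changing the signs of about $un_1$ rows of $X$, where $0<u<c$. Put $u'=c-u$. Then $l_1=(1+r_1)/(1-r_1)$, where $r_1$ is the largest sample canonical correlation between the two groups of rows. By [10, 19],
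$$r_1\to\sqrt{u(1-u')}+\sqrt{u'(1-u)}.$$
By the Cauchy–Schwarz inequality this limit is at most $h$, with equality only for $u=u'$. Since $(1+h)/(1-h)=\psi_0$, this agrees with Corollary 3.1 and Theorem 3.2.

## 6. Technical proofs

We use two standard inequalities; see [7]. Rosenthal's inequality states that independent centred random vectors $\xi_i$ in a Euclidean space satisfy, for $q\ge2$,
$$E\Big|\sum\xi_i\Big|^q\le C_q\Big\{\Big(\sum E|\xi_i|^2\Big)^{q/2}+\sum E|\xi_i|^q\Big\}.$$
The decoupling inequality states that $E|x^\top B_0x|^q\le C_qE|x^\top B_0x'|^q$. Here $B_0$ has zero diagonal, $x$ has independent centred coordinates, and $x'$ is an independent copy of $x$.

**Lemma 6.1.** *Let $x$ have i.i.d. standardized coordinates satisfying (3), and fix $C,\eta,\varepsilon>0$. Uniformly over $B\succeq0$ with $\max_iB_{ii}\le C$ and $\|B\|\le Cp^{1-\eta}$,*
$$P(|x^\top Bx-\operatorname{tr}B|>\varepsilon p)=o(1/p).$$

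*Proof.* Take $q>\max(4,2/\eta)$. The diagonal part has $q$th moment at most $C\{(p\nu_4)^{q/2}+p\nu_{2q}\}=o(p^{q-1})$.

For the off-diagonal part, note that $|B_{il}|\le C$ and $|Be_i|^2\le\|B\|B_{ii}\le Cp^{1-\eta}$. We decouple, and apply Rosenthal's inequality first in $x$ and then in $x'$. This bounds the $q$th moment by
$$C\Big\{\|B\|_F^q+\nu_q\sum_i|Be_i|^q+\nu_q^2\sum_{i,l}|B_{il}|^q\Big\}\le C(p^{q-q\eta/2}+p^{q-2})=o(p^{q-1}).$$
Markov's inequality completes the proof. ∎

### 6.1. Proof of Theorem 2.1

We add the units one at a time, subtract a deterministic matrix at each step, and show that the sum stays positive definite. The small constants $\theta,\eta\in(0,1/2)$ are chosen in Steps 1 and 2. In those steps, $C$ does not depend on them.

Put $D_k=R_k(G)-\varepsilon I/n$, so that $\|D_k\|\le C/p$. Starting from $G_0=G$, define
$$H_k=(G_{k-1}^{-1}-D_k)^{-1},\qquad \Gamma_k=Z_k^\top H_kZ_k.$$
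Call step $k$ *regular* if $(\Gamma_k)_{11}\le1-\delta$ and $(\Gamma_k)_{22}\le K$, where $K=zc_2(L+1)+1$. Let $A_k=A(\Gamma_k)$ on a regular step and $A_k=0$ otherwise, and set
$$G_k=H_k-H_kZ_kA_kZ_k^\top H_k.$$
On a regular step, the Woodbury formula gives $G_k^{-1}=H_k^{-1}+Z_kJZ_k^\top$. This is positive definite when $H_k$ is, because $(\Gamma_k)_{11}<1$.

We stop at the first time $\sigma<n$ at which one of the following conditions fails, and put $\sigma=n$ if there is no such time.

- (i) $\|G_k\|\le p^{1-\eta/2}$.
- (ii) $v^\top(G_k-G)v\le\theta|v|^2$ for the $2p$ vectors $v=e_i$ and $v=Te_i$.
- (iii) With $G_k$ held fixed, and with probability at least $1-\theta$ over an independent copy $Z$ of $Z_{k+1}$, the inequality in (ii) holds for all $v$ in the column space of $Z$.

Write $E_{k-1}$ for the conditional expectation given the first $k-1$ units. For $k\le\sigma$, condition (i) at time $k-1$ shows that $0\prec H_k\preceq(1+o(1))G_{k-1}$.

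If $\sigma=n$ and all steps are regular, then
$$0\prec G_n^{-1}=G^{-1}+M(z)-R(G)+\varepsilon I.$$
It suffices to show that this happens with probability tending to one.

**Step 1: the drift.** Let $k\le\sigma$. By (ii), if $\theta$ is small,
$$n_1^{-1}\operatorname{tr}(T^\top H_kT)\le1-2\delta,\qquad zn_2^{-1}\operatorname{tr}H_k\le K-\tfrac12 .$$
By (i) and (ii), Lemma 6.1 applies to $T^\top H_kT$ and to $H_k$. So step $k$ is irregular with conditional probability $o(1/p)$. Hence, with probability tending to one, all steps up to $\sigma$ are regular.

By (iii) and Lemma 6.1, with conditional probability at least $1-2\theta$ the step is regular and
$$(Z_k^\top GZ_k)_{11}\le1-2\delta,\qquad \Gamma_k\preceq Z_k^\top GZ_k+C\theta I.$$
On this event $A_k\succeq A(Z_k^\top GZ_k)-C\theta I$, because (4) is decreasing and Lipschitz. Put $\Xi_k=Z_kA_kZ_k^\top-D_k$. By (5), for $\theta$ small enough,
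$$E_{k-1}\Xi_k\succeq\frac{\varepsilon-C\theta^{1/3}}nI\succeq\frac\varepsilon{2n}I.\tag{13}$$
Moreover, $G_{k-1}-H_k+H_kD_kH_k=H_kD_kG_{k-1}D_kH_k\succeq0$. Therefore
$$G_{k-1}\succeq H_k-H_kD_kH_k,\qquad G_k-G_{k-1}\preceq-H_k\Xi_kH_k.\tag{14}$$

**Step 2: the norm.** We show that $\Phi(G_k)=\operatorname{tr}G_k^{1+\eta}$, stopped at $\sigma$, is a supermartingale. Write $H=H_k$, $Z=Z_k$ and $V=G_k-H$. Convexity of $\Phi$ and (14) give
$$\Phi(G_{k-1})\ge\Phi(H)-(1+\eta)\operatorname{tr}(H^{2+\eta}D_k).\tag{15}$$

Next we use the representation
$$x^{1+\eta}=\frac{\sin\pi\eta}\pi\int_0^\infty\Big(x-s+\frac{s^2}{x+s}\Big)s^{\eta-1}ds.$$
With the resolvent identity, it shows that the remainder $\mathcal R=\Phi(G_k)-\Phi(H)-(1+\eta)\operatorname{tr}(H^\eta V)$ equals
$$\frac{\sin\pi\eta}\pi\int_0^\infty s^{1+\eta}\operatorname{tr}\big\{(H+s)^{-2}V(G_k+s)^{-1}V\big\}ds .$$
On an irregular step $V=0$. On a regular step $G_k^{-1}\preceq(1+K)H^{-1}$, so $(G_k+s)^{-1}\preceq(1+K)(H+s)^{-1}$.

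Define a measure $\lambda$ by $\int\varphi\,d\lambda=\operatorname{tr}\{Z^\top\varphi(H)Z\}$. Since $V=-HZA_kZ^\top H$ and $\|A_k\|\le C$,
$$\mathcal R\le C\eta\iint x^2y^2\int_0^\infty\frac{s^{1+\eta}\,ds}{(x+s)^2(y+s)}\,d\lambda(x)\,d\lambda(y).$$
The inner integral is at most $\int_0^\infty s^\eta(\sqrt{xy}+s)^{-2}ds\le C(xy)^{(\eta-1)/2}$. On a regular step $\int x\,d\lambda=\operatorname{tr}\Gamma_k\le1+K$, so the Cauchy–Schwarz inequality gives
$$\mathcal R\le C\eta\Big(\int x^{(3+\eta)/2}d\lambda\Big)^2\le C\eta\operatorname{tr}(Z^\top H^{2+\eta}Z).$$
Combining this with (13) and (15), we obtain, for $\eta$ small,
$$E_{k-1}\Phi(G_k)-\Phi(G_{k-1})\le n^{-1}(C\eta-\varepsilon/2)\operatorname{tr}H^{2+\eta}\le0.$$
Thus $E\Phi(G_\sigma)\le pL^{1+\eta}$. Since $(1-\eta/2)(1+\eta)>1$, condition (i) fails at time $\sigma$ with probability $o(1)$.

**Step 3: a fixed direction.** Fix $\theta'\in(0,1)$ and a deterministic unit vector $v$, and let $U_k=v^\top(G_k-G)v$. We claim that, uniformly in $v$,
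$$P\big(\max_{k\le\sigma}U_k>\theta'\big)=o(1/p).\tag{16}$$

Let $\sigma'$ be the minimum of $\sigma$ and the first time that $U_k>\theta'$. For $k\le\sigma'$, put
$$w=H_kv,\qquad s_k=|w|^2/p,\qquad \xi_k=-w^\top\Xi_kw.$$
By (14), $U_k\le U_{k-1}+\xi_k$. Since $v^\top H_kv\le C$, condition (i) gives $s_k\le Cp^{-\eta/2}$. By (ii) and the Cauchy–Schwarz inequality for the form $H_k$, all coordinates of $w$ and of $T^\top w$ are bounded by $C$.

Choose $q$ with $(q-1)\eta>2$. We have $|\xi_k|\le C(|Z_k^\top w|^2+s_k)$. So (13), Rosenthal's inequality and (3) give, for some $c_0>0$,
$$E_{k-1}\xi_k\le-c_0s_k,\qquad E_{k-1}\xi_k^2\le Cs_k^2\log p,$$
$$E_{k-1}|\xi_k|^q\le C(s_k^q+\nu_{2q}p^{1-q}s_k)=o(1/p)\,s_k .$$
Write $u=(U_{k-1})_+$. Taylor's formula yields
$$E_{k-1}(U_k)_+^q-u^q\le s_k\big\{-qc_0u^{q-1}+Cu^{q-2}p^{-\eta/2}\log p+o(1/p)\big\}.$$
For every $u\ge0$, the first two terms in braces add up to at most $C(p^{-\eta/2}\log p)^{q-1}=o(1/p)$. Hence
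$$E(U_{\sigma'})_+^q\le o(1/p)\,E\sum_{k\le\sigma'}s_k .$$
Finally, $c_0E\sum_{k\le\sigma'}s_k\le-EU_{\sigma'}\le L$, because $G_{\sigma'}\succeq0$. Markov's inequality proves (16).

**Step 4: conclusion.** By (16) and a union bound, condition (ii) fails at time $\sigma$ with probability $o(1)$.

Now fix a subspace of dimension at most two. Apply (16) with $\theta'=\theta/2$ to a finite net of its unit sphere that contains an orthonormal basis. If the resulting bounds hold, the compression of $G_k\succeq0$ to the subspace has norm at most $2(L+1)$. So a net of bounded size gives the inequality in (ii) on the whole subspace, for all $k\le\sigma$, outside an event of probability $o(1/p)$. This bound is uniform in the subspace.

By Fubini's theorem and Markov's inequality, for each $k$ the probability that $k\le\sigma$ and (iii) fails at time $k$ is $o(1/p)/\theta$. Summing over $k$ shows that $P(\sigma=n)\to1$. ∎

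### 6.2. Proof of Theorem 3.1(b)

If $\omega_\alpha\le\alpha_*$, independent samples suffice, by Proposition 2.1. Otherwise fix $\omega\in(\alpha_*,\omega_\alpha)$ with $z=\psi(\omega)>\Psi(\alpha)-\varepsilon$. Use the notation (9), and put $r=\min\{1,1/(\sqrt\alpha\,a_1)\}$.

*The pairing.* Fix a small $q>0$. Let each entry be $\pm q^{-1/2}$ with probability $q/2$ each, and 0 otherwise. In every pair set $y_{1j}=-x_{1j}$.

- If $x_{1j}=0$, let the other coordinates of $x_j$ and $y_j$ be independent.
- If $x_{1j}\ne0$, then independently for each $i\ge2$ set $y_{ij}=x_{ij}$ with probability $r$, and draw $y_{ij}$ afresh otherwise.

Each of $X$ and $Y$ has i.i.d. entries. Below, $o_q(1)$ denotes a constant that tends to zero with $q$, and $C$ does not depend on $q$.

Condition on the first rows of $X$ and $Y$. Let $\mathcal S$ be the set of units with a nonzero first coordinate, so that $|\mathcal S|/n\to q$. For $j\in\mathcal S$, let $\zeta_j^\top$ be the first row of $Z_j$ and let $W_j$ consist of its other rows. Then
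$$M(z)=(0\oplus M_0)+\sum_{j\in\mathcal S}Z_jJZ_j^\top .$$
Here $M_0$ is built from independent samples of sizes $(1-q+o(1))n_i$, and is independent of the $W_j$.

*The matrix $M_0$.* Since $z>\psi_0$, Proposition 2.1(a) shows that for small $q$ we have $M_0\succeq I/C$ with probability tending to one. By (1) at $w=0$, after rescaling, $p^{-1}\operatorname{tr}M_0^{-1}$ converges to a root $\tau_q$ of
$$(1+zc_2s)(1-c_1s)=(1-q)s\{z(1-c_1s)-(1+zc_2s)\}.$$
For $q=0$, the roots of this quadratic are $1/(\omega'-1+c_1)$, where $\omega'$ runs over the two solutions of $\psi(\omega')=z$. The smaller root is $\tau$. So $\tau_q\ge\tau-o_q(1)$. Put $G=\min(1,\tau/\tau_q)M_0^{-1}$. With probability tending to one,
$$\|G\|\le C,\qquad GM_0G\preceq G,\qquad |p^{-1}\operatorname{tr}G-\tau|\le o_q(1).$$

*A test vector.* For a pair in $\mathcal S$, let $\Gamma_j$ have diagonal $(g_1,g_2)$ and off-diagonal entry $r\sqrt{g_1g_2}$. For a single column, set the row and column of the absent member to zero. Define
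$$b_j=(J+\Gamma_j)^{-1}\zeta_j,\qquad u=\sum_{j\in\mathcal S}W_jb_j,\qquad e_j=W_j^\top Gu-\Gamma_jb_j.$$
Let $b$ and $e$ be the concatenations of these vectors. Then $|b|\le C$ with probability tending to one. Also
$$e_j=(W_j^\top GW_j-\Gamma_j)b_j+W_j^\top G\sum_{l\ne j}W_lb_l.$$
Given $G$, the matrix $W_j^\top GW_j$ has mean $\Gamma_j+o_q(1)+o(1)$ and variance tending to zero. The $W_l$ are independent and centred, so the last term has second moment at most $C|b|^2/p$. Hence the conditional expectation of $|e|^2$ is at most $o_q(1)+Cq+o(1)$.

For $v=(1,-Gu)$ we have $Z_j^\top v=Jb_j-e_j$. Therefore
$$v^\top M(z)v\le u^\top Gu+\sum_{j\in\mathcal S}(Jb_j-e_j)^\top J(Jb_j-e_j)\le\sum_{j\in\mathcal S}\zeta_j^\top(J+\Gamma_j)^{-1}\zeta_j+|b||e|+|e|^2,$$
where we used $u^\top Gu=\sum_jb_j^\top(\Gamma_jb_j+e_j)$.

For a pair, $\zeta_j=x_{1j}(\sqrt{\alpha/n_1},-\sqrt{z/n_2})^\top$, and (4) gives
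$$p\tau\,\zeta_j^\top(J+\Gamma_j)^{-1}\zeta_j=x_{1j}^2\Big\{-\alpha a_1+\frac{a_2(1-r\sqrt\alpha\,a_1)^2}{1+r^2a_1a_2}+o(1)\Big\}.$$
For single columns the main terms are $-\alpha a_1x_{1j}^2$ and $a_2y_{1j}^2$. By the choice of $r$ and the law of large numbers,
$$\sum_{j\in\mathcal S}\zeta_j^\top(J+\Gamma_j)^{-1}\zeta_j\to\frac{f_\alpha(\omega)-\alpha}{\tau(\omega-1)}<0 .$$
This limit does not depend on $q$. For $q$ small enough, Markov's inequality gives $\liminf P(v^\top M(z)v<0)\ge1-\varepsilon$. On this event $l_1>z$. ∎

### 6.3. Proof of Theorem 3.2

Here $T=I$. The truncation changes $d_p$ by $o(1)$. By passing to subsequences, it suffices to treat the two cases below.

**Case 1: $\liminf d_p>0$.** Take $\omega=\alpha_*$ and $z=\psi_0$ in (9). Since $f_1(\alpha_*)>1$, inequality (12) gives (6). Let $G$ and $\kappa$ be as in Corollary 2.1, and put
$$d_p'=p^{-1}\sum_jE\min\{1,(Z_j^\top GZ_j)_{12}^2\}.$$
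Keeping the second term in (10), we get $\kappa\ge1+d_p'/C-o(1)$.

Suppose that $d'_p\to0$ along a subsequence. Then (4) and (5) show that $R(G)$ is within $o(1)$ in norm of
$$\{z/(1+g_2)-1/(1-g_1)\}I=\tau^{-1}I.$$
Since $G=\kappa R(G)^{-1}$ and $\operatorname{tr}G=p\tau$, it follows that $\|G-\tau I\|\to0$. But then $d_p'\to0$ implies $d_p\to0$, a contradiction.

Hence $\liminf\kappa>1$, and $M(\psi_0)\succeq\varepsilon'I$ with probability tending to one. Theorem 2.1 with $z=0$ and $G=\tau I$ shows that $\|XX^\top/n_1\|\le C$ with probability tending to one. Together these give $l_1\le\psi_0/(1+\varepsilon'/C)$.

**Case 2: $d_p\to0$.** Fix $0<z<\psi_0$. We show that the spectral distribution of $M=M(z)$ converges to the law $\mu_z$ of Proposition 2.1.

By Lemma 6.1, there is $K$ such that $\max_j\|Z_j\|\le K$ with probability tending to one. So we may replace $Z_j$ by $Z_j1\{\|Z_j\|\le K\}$. For complex matrices $B$ with $\|B\|\le1/(2K^2)$, define
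$$\tilde R(B)=\sum_jE[Z_j(J+Z_j^\top BZ_j)^{-1}Z_j^\top].$$
This map is bounded and Lipschitz, uniformly in $p$.

Let $\operatorname{Im}w$ be large. Put $\mathcal G=(M-w)^{-1}$ and $\bar{\mathcal G}=E\mathcal G$, and let $\mathcal G_j$ be the resolvent with unit $j$ removed. For unit vectors $u,v$, the Woodbury formula gives
$$|u^\top(\mathcal G-\mathcal G_j)v|\le C|Z_j^\top\mathcal G_ju|\,|Z_j^\top\mathcal G_jv|.$$
The right side has second moment $O(p^{-2}\log p)$. By the Efron–Stein inequality, $u^\top(\mathcal G-\bar{\mathcal G})v$ and $u^\top(\mathcal G_j-\bar{\mathcal G})v$ tend to zero in $L^2$, uniformly in $u,v,j$. Since $Z_j$ is independent of $\mathcal G_j$, also $Z_j^\top(\mathcal G_j-\bar{\mathcal G})Z_j\to0$ in $L^2$.

Now take expectations in the identity
$$I+w\mathcal G=\sum_jZ_j(J+Z_j^\top\mathcal G_jZ_j)^{-1}Z_j^\top\mathcal G_j.$$
Using Hölder's inequality as in (5), we obtain $I+w\bar{\mathcal G}=\tilde R(\bar{\mathcal G})\bar{\mathcal G}+o(1)$ in norm. Because $d_p\to0$, Lemma 6.1, (5) and (1) show that $s(w)I$ satisfies the same approximate equation. For large $\operatorname{Im}w$, the map $B\mapsto\{\tilde R(B)B-I\}/w$ has Lipschitz constant at most $1/2$. Hence $\|\bar{\mathcal G}-s(w)I\|\to0$, and $p^{-1}\operatorname{tr}\mathcal G\to s(w)$ in probability. This proves the convergence to $\mu_z$.

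For independent Gaussian samples, Proposition 2.1(a) shows that a positive proportion of the $l_k$ exceed $(z+\psi_0)/2$, and that $S_2$ is bounded below. So $\mu_z$ gives positive mass to $(-\infty,0)$. In the paired model, $M(z)$ therefore has an eigenvalue below a fixed negative number with probability tending to one, and then $l_1>z$. Letting $z\uparrow\psi_0$ and using Corollary 3.1 completes the proof. ∎

## References

[1] Allen-Zhu, Z., Liao, Z. and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. *Proc. 47th ACM Symposium on Theory of Computing*.

[2] Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* **21**.

[3] Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* **234**.

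[4] Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41**.

[5] Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* **34**.

[6] Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* **170**.

[7] de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

[8] Han, X., Pan, G. and Zhang, B. (2016). The Tracy–Widom law for the largest eigenvalue of F type matrices. *Ann. Statist.* **44**.

[9] Jiang, D., Hou, Z., Bai, Z. and Li, R. (2022). Invariance principle and CLT for the spiked eigenvalues of large-dimensional Fisher matrices and applications. arXiv:2203.14248.

[10] Johnstone, I. M. (2008). Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy–Widom limits and rates of convergence. *Ann. Statist.* **36**.

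[11] Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. *Ann. Statist.* **48**.

[12] Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* **121**.

[13] Morgan, W. A. (1939). A test for the significance of the difference between the two variances in a sample from a normal bivariate population. *Biometrika* **31**.

[14] Nadakuditi, R. R. and Silverstein, J. W. (2010). Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples. *IEEE J. Sel. Top. Signal Process.* **4**.

[15] Pitman, E. J. G. (1939). A note on normal correlation. *Biometrika* **31**.

[16] Roy, S. N. and Potthoff, R. F. (1958). Confidence bounds on vector analogues of the "ratio of means" and the "ratio of variances" for two correlated normal variates and some associated tests. *Ann. Math. Statist.* **29**.

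[17] Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* **54**.

[18] Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* **41**.

[19] Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* **8**.

[20] Wang, Q. and Yao, J. (2017). Extreme eigenvalues of large-dimensional spiked Fisher matrices with application. *Ann. Statist.* **45**.
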